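# The Sharp Approximation Ratio of the Splitting Proximal Algorithm for Centers of Gravity in CAT(1) Spaces of Diameter Below π/2

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the splitting proximal algorithm with the curvature-adapted kernel, applied to a weighted sum of $p$-th powers ($p\ge1$) of distances to closed convex sets in a complete CAT(1) space of diameter at most $D<\pi/2$. This objective need not be convex, and we show that the algorithm can miss its minimum on arbitrarily small pieces of the 2-sphere. We then determine exactly what it guarantees. For step sizes that tend to zero and are not summable, the upper limit of the objective values is at most $\sec^pD$ times the infimum. No compactness is needed. Unless NP = RP, no polynomial-time algorithm guarantees a smaller factor, even for two convex polytopes on a sphere whose dimension is part of the input. For convex sets given by projection oracles, a smaller factor unconditionally requires a number of queries exponential in the dimension. The upper bound also covers total variation denoising of data of diameter at most $D$.

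**MSC:** 90C48; 90C26; 90C60; 53C23

**Keywords:** CAT(κ) Space, Splitting Proximal Algorithm, Center of Gravity, Hardness of Approximation

## 1. Introduction

The splitting proximal algorithm minimizes a sum by applying the proximal operators of its terms in turn. In 2014, Bačák [1] proved its convergence for convex terms on locally compact CAT(0) spaces, and Ohta and Pálfia [2] then treated other curvature bounds. In 2016, Kimura and Kohsaka [3] replaced the quadratic kernel on CAT(1) spaces by
$$\phi(t):=\tan t\,\sin t,$$
and Espínola and Nicolae [4] studied the corresponding splitting method. Termkaew, Kumam and Chaipunya [5] covered the negatively curved and uniformly convex cases. Recently, Pischke [6] obtained weak convergence in CAT(0) spaces without local compactness.

The application that distinguishes [5] is the *center of gravity* of closed convex sets $C_1,\dots,C_N$, that is, a minimizer of $\sum_i w_i\,d(\cdot,C_i)^2$. It is the natural substitute for a common point when none exists. Corollary 4.2 of [5] asserts that the splitting algorithm finds it in every compact admissible CAT(κ) space. The proof uses the convexity of $d(\cdot,C)^2$, which holds for $\kappa\le0$ but fails on the sphere. The metric of a sphere is not jointly convex either, and the convergence theorem of Weinmann, Demaret and Storath [7] for total variation denoising assumes nonpositive curvature. The results for $\kappa>0$ that we know concern convex terms [2, 4], sets with a common point [8], barycenters of points [9], or local convergence under regularity assumptions [10].

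In this paper we determine how well the center of gravity can be computed when $\kappa>0$. By rescaling we take $\kappa=1$. For spaces of diameter at most $D<\pi/2$, we prove the following.

- The conclusion of [5, Corollary 4.2] fails for every $D>0$, already for two geodesic segments in $\mathbb S^2$ (Section 5).
- With vanishing, nonsummable steps, the unmodified algorithm asymptotically comes within the factor $\sec^2D$ of the optimal value, from any starting point. For $p$-th powers of distances the factor is $\sec^pD$. Distances between several unknown points are also allowed (Theorem 3.1).
- On spheres of unbounded dimension, no polynomial-time algorithm guarantees a smaller factor unless NP = RP (Theorem 3.6). For projection oracles, the corresponding statement is unconditional (Theorem 3.7).

Thus the algorithm of [5] is inexact but has the best possible ratio in these two senses, and $\pi/2$ is the diameter at which that ratio becomes infinite. Our guarantees concern objective values. We do not claim that the iterates converge.

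The closest hardness results are the NP-hardness of exactly computing extremal angles between polyhedral cones, due to Barbarino, Gillis and Sossa [11], and Brieden's theorem [12] that the largest Euclidean norm on a polytope cannot be efficiently approximated within a constant factor unless P = NP. To reach the sharp constant under a diameter bound we need more: it must be hard to distinguish a polytope close to a point from one close to a *segment*. We prove this directly, without the PCP theorem (Lemma 3.4).

The construction combines low-degree extensions [13], the local polytopes of linear programming decoding [14], and a conditioning argument of de Finetti type [15, 16]. The oracle bound adapts the hidden-point argument for radii of convex bodies [17]. The upper bound uses the Euclidean cone, a familiar device in this geometry (see [18, 19]), and a time-shift argument from stochastic approximation [20].

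## 2. Preliminaries

We refer to [21] for CAT(κ) geometry. Unless stated otherwise, $(X,d)$ is a complete CAT(1) space with $\operatorname{diam}X\le D<\pi/2$, and
$$c:=\cos D .$$
Two points are joined by a unique segment $[x,y]$. Every point $x$ has a unique nearest point $P_Cx$ in each nonempty closed convex set $C$.

The *Euclidean cone* $\widehat X$ consists of the pairs $(a,x)$ with $a\ge0$ and $x\in X$, where all pairs with $a=0$ are identified. Its metric is given by
$$\widehat d\big((a,x),(b,y)\big)^2=(a-b)^2+4ab\sin^2\tfrac12d(x,y).$$
It is a complete CAT(0) space [21, Theorem II.3.14], and the cone over $[x,y]$ is a flat sector. Write the geodesic from $(1,x)$ to $(1,y)$ as $s\mapsto(a_s,\sigma_s(x,y))$, $s\in[0,1]$. Then $\sigma_s=\sigma_s(x,y)$ runs monotonically through $[x,y]$. With $t=d(x,y)$, plane geometry gives
$$a_s\ge 1-s+s\cos t,\qquad a_s=1-s+s\cos t+O(s^2),\qquad d(x,\sigma_s)=s\sin t+O(s^2). \tag{2.1}$$

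The distance from $(a,x)$ to the cone over a closed convex set $C$ is $a\sin d(x,C)$. The Busemann function of the ray over $z\in X$ is $-a\cos d(x,z)$. Both are convex on $\widehat X$, so
$$a_s\sin d(\sigma_s,C)\le(1-s)\sin d(x,C)+s\sin d(y,C), \tag{2.2}$$
$$a_s\cos d(\sigma_s,z)\ge(1-s)\cos d(x,z)+s\cos d(y,z). \tag{2.3}$$

The next lemma replaces the joint convexity of the metric.

**Lemma 2.1.** *Let $x,x',y,y'\in X$ and $\theta:=\min\{D,\ \max\{d(x,y),d(x',y')\}/c\}$. For $s\in[0,1]$,*
$$d\big(\sigma_s(x,y),\sigma_s(x',y')\big)\le\frac{(1-s)\,d(x,x')+s\,d(y,y')}{1-s+s\cos\theta}.$$

*Proof.* For $u\in[0,1]$ put $x_u=\sigma_u(x,x')$, $y_u=\sigma_u(y,y')$ and $z_u=\sigma_s(x_u,y_u)$. Let $\theta_0=\max_u d(x_u,y_u)\le D$. The convexity of $\widehat d$ and (2.1) give
$$2(1-s+s\cos\theta_0)\sin\tfrac12d(z_u,z_{u'})\le(1-s)\,d(x_u,x_{u'})+s\,d(y_u,y_{u'}).$$
Sum over a partition of $[0,1]$ and let its mesh tend to zero. This proves the inequality with $\theta_0$ in place of $\theta$, and hence with $D$ in place of $\theta$ for every quadruple. Applying the latter version to $\sigma_u(x,x')$ and $\sigma_u(y,y')$ gives $d(x_u,y_u)\le\max\{d(x,y),d(x',y')\}/c$. Therefore $\theta_0\le\theta$. ∎

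We allow $m$ unknown points. On $X^m$ we use the metric $d(x,y)=\sum_v d(x_v,y_v)$ and apply $\sigma_s$ coordinatewise. For a Lipschitz function $g$ on $X^m$, put
$$g'(x;y):=\limsup_{s\downarrow0}\frac{g(\sigma_s(x,y))-g(x)}{s}.$$

**Definition 2.2.** An *elementary loss* is a function on $X^m$ of one of the following forms:

(i) $\rho(x)=d(x_u,C)$, where $C\subset X$ is nonempty, closed and convex;

(ii) $\rho(x)=d(x_u,x_v)$, where $u\neq v$;

(iii) $\rho(x)=\chi(x_u)$, where $\chi:X\to[0,\infty)$ is convex and Lipschitz.

**Lemma 2.3.** *Let $g=w\rho^q$, where $\rho$ is an elementary loss, $w>0$ and $1\le q\le p$. There is a constant $\Lambda\ge0$ such that, for all $x,y\in X^m$,*
$$-g'(x;y)\ge c\big(g(x)-c^{-p}g(y)\big), \tag{2.4}$$
$$-g'(x;y)\ge g(x)-g(y)-\Lambda\,d(x,y)^2. \tag{2.5}$$

*Proof.* Put $\delta=\rho(x)$ and $e=\rho(y)$. We first show that, for some constant $\Lambda_0$,
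$$\rho'(x;y)\le e-c\delta,\qquad \rho'(x;y)\le e-\delta+\Lambda_0\,d(x,y)^2. \tag{2.6}$$

For type (ii), differentiating Lemma 2.1 at $s=0$ gives $\rho'(x;y)\le e-\delta\cos\theta$. Both inequalities follow, because $\theta\le D$ and $\theta\le d(x,y)/c$.

For the other types, put $t=d(x_u,y_u)$. In type (i), the point $\sigma_s(P_Cx_u,P_Cy_u)$ belongs to $C$, so Lemma 2.1 gives the first inequality in the same way. Differentiating (2.2) and using the concavity of the sine gives
$$\cos\delta\cdot\rho'(x;y)\le\sin e-\cos t\sin\delta\le(e-\delta)\cos\delta+t^2/2.$$
Since $\cos\delta\ge c$, this is the second inequality.

For type (iii), we may assume $t>0$. Convexity and (2.1) give $\rho'(x;y)\le\frac{\sin t}{t}(e-\delta)$. Now use $\max\{c,1-t^2/6\}\le\frac{\sin t}{t}\le1$ and the boundedness of $\chi$.

Finally, $g'(x;y)=wq\delta^{q-1}\rho'(x;y)$, with $\delta^0=1$. The tangent inequality for $a\mapsto a^q$ at $c\delta$ turns the first part of (2.6) into
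$$c^{q-1}g'(x;y)\le g(y)-c^qg(x).$$
This implies (2.4), since $g(y)\ge0$ and $c^{-q}\le c^{-p}$. The tangent inequality at $\delta$ turns the second part into (2.5). ∎

For such a function $g$ and $\lambda>0$, the proximal operator is
$$R_{\lambda g}(x):=\operatorname*{arg\,min}_{z\in X^m}\Big[\lambda g(z)+\sum_v\phi(d(z_v,x_v))\Big].$$
It changes only the one or two coordinates on which $g$ depends. For type (iii) it is well defined by [3]. For the other types this follows from the triangle inequality and the strict convexity of $\phi$. With $\delta=\rho(x)$, the steps are as follows.

- In type (i), $x_u$ moves toward $P_Cx_u$ by the distance $h\in[0,\delta]$ minimizing $\lambda w(\delta-h)^q+\phi(h)$.
- In type (ii), both points move toward each other by the distance $h\in[0,\delta/2]$ minimizing $\lambda w(\delta-2h)^q+2\phi(h)$.

We measure progress by
$$\Psi_y(x):=\sum_v\big(1-\cos d(x_v,y_v)\big)\in[0,m].$$

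**Lemma 2.4.** *Let $g$ be as in Lemma 2.3 and $L$-Lipschitz, and let $z=R_{\lambda g}(x)$. Then $d(x,z)\le\lambda L$, and for every $y\in X^m$,*
$$-\lambda g'(z;y)\le2\big(\Psi_y(x)-\Psi_y(z)\big)+\tfrac12\lambda^2L^2.$$

*Proof.* Put $h_v=d(x_v,z_v)$. Moving $z_v$ toward $x_v$ cannot decrease the proximal objective, so
$$\lambda L\ge\phi'(h_v)=\sin h_v\,(1+\sec^2h_v)\ge2\tan h_v.$$
At most two of the $h_v$ are nonzero. Hence $d(x,z)\le\lambda L$ and $\sum_v\tan^2h_v\le\lambda^2L^2/2$.

By (2.1) and (2.3), the lower right derivative of $s\mapsto\cos d(\sigma_s(z_v,y_v),x_v)$ at zero is at least
$$\cos d(x_v,y_v)-\cos h_v\cos d(z_v,y_v)\ \ge\ \cos d(x_v,y_v)-\cos d(z_v,y_v).$$
Since $\phi=1/\cos-\cos$, the minimality of $z$ along $\sigma_s(z,y)$ gives
$$0\le\lambda g'(z;y)+\sum_v(2+\tan^2h_v)\big(\cos d(z_v,y_v)-\cos d(x_v,y_v)\big).$$
Each difference of cosines is at most $1$, and the lemma follows. ∎

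## 3. Main Results

We first prove the guarantee for the splitting algorithm, and then the matching lower bounds.

**Theorem 3.1 (Split Proximal Algorithm: Approximation Ratio).** *Let $X$ be a complete CAT(1) space with $\operatorname{diam}X\le D<\pi/2$. Let $f=\sum_{i=1}^Nf_i$ on $X^m$, where $f_i=w_i\rho_i^{p_i}$ with $\rho_i$ an elementary loss, $w_i>0$ and $1\le p_i\le p$. Let $L$ be a common Lipschitz constant of the $f_i$. Given $x^0\in X^m$ and steps $\lambda_k>0$, define*
$$x^{kN+i}:=R_{\lambda_kf_i}(x^{kN+i-1}),\qquad k\ge0,\quad i=1,\dots,N.$$

(i) *For every $n\ge1$,*
$$\min_{0\le k<n}f(x^{kN})\le\sec^pD\,\inf f+\frac{2m+N(N+1)L^2\sum_{k<n}\lambda_k^2}{\cos D\,\sum_{k<n}\lambda_k}.$$

(ii) *If $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then*
$$\limsup_{n\to\infty}f(x^n)\le\sec^pD\,\inf f.$$

*Proof.* By Lemma 2.4, $d(x^{kN},x^{kN+i})\le iL\lambda_k$, so $f_i(x^{kN})\le f_i(x^{kN+i})+iL^2\lambda_k$. Combine Lemma 2.4 with (2.4) and sum over one cycle. With $E:=N(N+1)L^2$, we obtain for every $y\in X^m$
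$$c\lambda_k\big(f(x^{kN})-c^{-p}f(y)\big)\le2\big(\Psi_y(x^{kN})-\Psi_y(x^{kN+N})\big)+E\lambda_k^2. \tag{3.1}$$
Summing over $k<n$ and taking the infimum over $y$ proves (i).

For (ii), put $T_k=\sum_{j<k}\lambda_j$, and let $F$ be the piecewise affine function with $F(T_k)=f(x^{kN})$. It is bounded and $N^2L^2$-Lipschitz.

Fix $j$ and $s>0$, and take $y=x^{jN}$. During every cycle $k\ge j$ with $T_{k+1}\le T_j+s$, the iterates lie within $NLs$ of $y$. Repeat the derivation of (3.1) using (2.5), with a common constant $\Lambda$, and sum over these cycles. Since $\Psi_y(y)=0$, we get
$$\sum_k\lambda_k\big(F(T_k)-F(T_j)\big)\le Es\sup_{k\ge j}\lambda_k+\Lambda N^3L^2s^3. \tag{3.2}$$

Let $\overline F=\limsup_{t\to\infty}F(t)$, and choose $t_n\to\infty$ with $F(t_n)\to\overline F$. By the Arzelà–Ascoli theorem, we may assume that $F(t_n+\cdot)$ converges locally uniformly on $\mathbb R$ to a Lipschitz function $F_\infty$. As $\lambda_k\to0$, inequality (3.2) becomes
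$$\int_u^{u+s}\big(F_\infty(t)-F_\infty(u)\big)\,dt\le\Lambda N^3L^2s^3\qquad(u\in\mathbb R,\ s>0).$$
Dividing by $s^2$ and letting $s\downarrow0$ shows that $F_\infty'\le0$ wherever the derivative exists. Thus $F_\infty$ is nonincreasing, and $F_\infty\ge F_\infty(0)=\overline F$ on $(-\infty,0]$.

Now sum (3.1) over the cycles in $[t_n-s,t_n]$ and let $n\to\infty$. For all $y$ and $s>0$, we find
$$cs\big(\overline F-c^{-p}f(y)\big)\le c\int_{-s}^0\big(F_\infty(t)-c^{-p}f(y)\big)\,dt\le2m.$$
Letting $s\to\infty$ gives $\overline F\le c^{-p}f(y)$. Since $|f(x^{kN+i})-f(x^{kN})|\le N^2L^2\lambda_k\to0$, this proves (ii). ∎

For the lower bounds, one unknown point and two sets suffice. A *two-set instance* consists of a closed convex subset $X$ of a unit sphere, with diameter below $\pi/2$, and nonempty closed convex sets $C_+,C_-\subset X$. Its objective is
$$f(x)=d(x,C_+)^p+d(x,C_-)^p. \tag{3.3}$$
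The instance is *polyhedral* if the three Euclidean cones spanned by $X,C_+,C_-$ are given by rational linear inequalities. Points are then represented by rational vectors spanning their rays. A bound on $\operatorname{diam}X$ is a promise about the input, which an algorithm need not verify.

**Remark 3.2.** Fix $p$, $D$ and $\tau>0$. With $\lambda_k=n^{-1/2}$, Theorem 3.1(i) gives a point with $f(x)\le\sec^pD\,\min f+\tau$ after $n=O(\tau^{-2})$ cycles, independently of the dimension. The point $P_{C_\pm}x$ is the normalized Euclidean projection of $x$ onto the cone over $C_\pm$. For polyhedral instances, finding it is a convex quadratic program. Each step is uniformly continuous in $x$, with a modulus independent of the instance, so fixed accuracy suffices. The whole computation therefore takes polynomial time.

Our hard instances come from two lemmas on Euclidean polytopes. In both, $\psi$ is a 3-CNF formula, and polytopes are described by rational linear inequalities.

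**Lemma 3.3.** *From $\psi$ one can compute in polynomial time finite sets $G,\mathbb F$ and a polytope $Z$, contained in a unit cube, with the following properties. The coordinates of each $z\in Z$ include a probability vector $(\mu_x(b))_{b\in\mathbb F}$ for every $x\in G$. With*
$$v(z):=|G|^{-1/2}\big(\mu_x(b)\big)_{x,b},\qquad\xi(z):=1-\|v(z)\|^2\in[0,1],$$
*we have:*

(i) *if $\psi$ is unsatisfiable, then $\xi\ge1/6$ on $Z$;*

(ii) *if $\psi$ is satisfiable, then $v^*:=v(z^*)$ is a unit vector for some $z^*\in Z$;*

(iii) *if $\psi$ has exactly one satisfying assignment, then $\|v(z)\|^2-\langle v(z),v^*\rangle^2\le36\,\xi(z)^2$ on $Z$.*

*Proof.* Suppose that $\psi$ has $n$ variables. Let $h\ge2$ be the least integer with $h^h\ge n$, and let $\mathbb F$ be a field of prime order $q\in[2h^2,4h^2]$. Then $q^h\le h^{4h}$ is polynomial in $n$. Put $G=\mathbb F^h$, fix $H\subset\mathbb F$ with $|H|=h$, and identify the variables with distinct points of $H^h$.

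A point of $Z$ consists of a distribution $\mu_x$ on $\mathbb F$ for every $x\in G$, and a distribution $\nu_\ell$ on the polynomials of degree less than $h$ on every axis-parallel line $\ell\subset G$. We impose the following linear constraints.

- For $x\in\ell$, the value at $x$ of a polynomial drawn from $\nu_\ell$ has law $\mu_x$.
- At each variable, $\mu_x$ is supported on $\{0,1\}$. At every other point of $H^h$, it is supported on $\{0\}$.
- In each clause, the probabilities that the literals are true sum to at least $1$.

This system has polynomial size. A satisfying assignment, padded with zeros, extends from $H^h$ to a polynomial $P^*$ of degree less than $h$ in each variable. The point masses at its values and at its restrictions to lines define $z^*\in Z$. This proves (ii).

Now let $z\in Z$. Let $\xi_x$ and $\xi_\ell$ be the probabilities that two independent samples from $\mu_x$ and from $\nu_\ell$, respectively, differ. The average of $\xi_x$ over $G$ is $\xi=\xi(z)$. Distinct polynomials of degree less than $h$ agree at fewer than $h$ points, so
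$$\xi_x\le\xi_\ell\le(1-h/q)^{-1}\,\frac1q\sum_{y\in\ell}\xi_y\qquad(x\in\ell).$$
Apply this successively in all $h$ directions, starting with that of $\ell$. Since $(1-h/q)^h\ge1-h^2/q\ge1/2$, we obtain
$$\xi_x\le\xi_\ell\le2\xi\qquad\text{for every }\ell\text{ and every }x\in\ell.$$

Suppose that $\xi<1/6$. The largest atom of a distribution has mass at least the probability that two independent samples agree. Hence every $\mu_x$ and every $\nu_\ell$ has an atom of mass at least $1-2\xi>2/3$. Denote these atoms by $P(x)$ and $P_\ell$. The first constraint forces $P_\ell(x)=P(x)$ for $x\in\ell$. So $P$ has degree less than $h$ on every axis-parallel line, and is determined by its values on $H^h$.

Every clause has a literal that is true with probability at least $1/3$, and this literal must be true under $P$. Thus $P$ extends a satisfying assignment padded with zeros, which proves (i).

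If that assignment is unique, then $P=P^*$, and
$$\|v(z)\|^2-\langle v(z),v^*\rangle^2\le\|v(z)-v^*\|^2\le2\max_x\big(1-\mu_x(P^*(x))\big)^2\le8\xi^2 .$$
When $\xi\ge1/6$, the inequality in (iii) is trivial. ∎

For a compact set $K\subset\mathbb R^M$, write $\|K\|:=\max_{u\in K}\|u\|$.

**Lemma 3.4.** *Fix a rational $\varepsilon>0$. From $\psi$ one can compute in polynomial time a polytope $K$ in a nonnegative orthant, with $0\in K$ and $\|K\|\le1+\varepsilon$, such that:*

(i) *if $\psi$ is unsatisfiable, then $\|K\|\le\varepsilon$;*

(ii) *if $\psi$ is satisfiable, then $\|K\|\ge1$;*

(iii) *if $\psi$ has exactly one satisfying assignment, then $K$ lies within distance $\varepsilon$ of a segment $[0,u^*]$ with $\|u^*\|=1$.*

*Proof.* Choose an even integer $r$ with $\max\{(5/6)^r,\,72/(r+1)\}\le\varepsilon^2/9$, and an integer $J$ with $r/\sqrt J\le\varepsilon/3$. Put $k=Jr+1$. These constants depend only on $\varepsilon$. We shall approximate the convex hull of $0$ and the tensors $v(z)^{\otimes r}$, $z\in Z$, by a polytope of polynomial size.

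*Step 1: the relaxation.* Add a homogenizing coordinate $z_0$ and write $Z=\{z:Az\ge0,\ z_0=1\}$, expressing equations as pairs of inequalities. Include among the constraints $z_0\ge0$, $0\le z_i\le z_0$ and $\sum_b\mu_x(b)=z_0$. Regard a tensor of order $k$ as a $k$-linear form on linear functionals of $z$. Let $\mathcal T$ be the set of symmetric tensors $T$ of order $k$ with
$$A^{\otimes k}T\ge0,\qquad T(z_0,\dots,z_0)\le1.$$
Replacing one argument at a time by $z_0$ shows that all entries of $T$ lie between $0$ and $T(z_0,\dots,z_0)$. Hence $\mathcal T$ is a polytope. It has polynomial size and contains $0$ and $z^{\otimes k}$ for every $z\in Z$.

For a word $\omega=((x_1,b_1),\dots,(x_j,b_j))$ of length $j\le k$, put
$$\pi(\omega):=T\big(\mu_{x_1}(b_1),\dots,\mu_{x_j}(b_j),z_0,\dots,z_0\big)\ge0 .$$
Define the rational linear map $U(T):=|G|^{-r/2}(\pi(\omega))_{|\omega|=r}$.

*Step 2: conditioning.* We claim that
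$$\operatorname{dist}\Big(U(T),\ \operatorname{conv}\big(\{0\}\cup\{v(z)^{\otimes r}:z\in Z\}\big)\Big)\le\varepsilon/3\qquad(T\in\mathcal T). \tag{3.4}$$
This is clear for $T=0$. By scaling we may otherwise assume $\pi(\varnothing)=1$.

The function $\pi$ is invariant under permutations of the letters, and $\sum_b\pi(\omega,(x,b))=\pi(\omega)$ for each $x$. So there is a random word of length $k$ whose prefix $\omega_j$ of length $j$ has law $|G|^{-j}\pi$.

Suppose that $|\omega|<k$ and $\pi(\omega)>0$. In the definition of $\pi(\omega)$, leave the last argument of $T$ free and divide by $\pi(\omega)$. The resulting vector $z_\omega$ satisfies all the constraints of $Z$, and
$$v_\omega:=v(z_\omega)=|G|^{-1/2}\big(\pi(\omega,(x,b))/\pi(\omega)\big)_{x,b}.$$
The two properties of $\pi$ show that $v_j:=v_{\omega_j}$, $0\le j\le Jr$, is a martingale in the unit ball. Its increments are orthogonal. Hence some $j\in\{0,r,\dots,(J-1)r\}$ satisfies
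$$\mathbb E\|v_{j+i}-v_j\|^2\le1/J\qquad(0\le i\le r).$$

For $|\omega|=j$ with $\pi(\omega)>0$, put $W_i(\omega)=|G|^{-i/2}(\pi(\omega\omega')/\pi(\omega))_{|\omega'|=i}$. Then $W_0=1$, and by symmetry $\mathbb EW_r(\omega_j)=U(T)$. The ratios $\pi(\omega\omega')/\pi(\omega)$ lie in $[0,1]$. Omitting zero terms, we therefore have for $i<r$
$$\begin{aligned}\|W_{i+1}(\omega)-W_i(\omega)\otimes v_\omega\|^2&=\sum_{|\omega'|=i}|G|^{-i}\Big(\frac{\pi(\omega\omega')}{\pi(\omega)}\Big)^2\|v_{\omega\omega'}-v_\omega\|^2\\&\le\mathbb E\big[\|v_{j+i}-v_j\|^2\,\big|\,\omega_j=\omega\big].\end{aligned}$$
Since $\|v_j\|\le1$, telescoping gives $\mathbb E\|W_r(\omega_j)-v_j^{\otimes r}\|\le r/\sqrt J$. Thus $\|U(T)-\mathbb Ev_j^{\otimes r}\|\le\varepsilon/3$, which proves (3.4).

*Step 3: the polytope.* Let $S$ be the number of entries of $T$, and put
$$K:=\Big\{\Big(U(T),\ \frac{\varepsilon}{3S}\,T\Big):T\in\mathcal T\Big\}.$$
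The second component has norm at most $\varepsilon/3$. Keeping it gives $K$ an explicit description by linear inequalities. All coordinates are nonnegative, $0\in K$, and (3.4) gives $\|K\|\le1+\varepsilon$.

In case (i), every $v=v(z)$ satisfies $\|v^{\otimes r}\|^2\le(5/6)^r\le\varepsilon^2/9$, so (3.4) gives $\|K\|\le\varepsilon$. In case (ii), take $T=(z^*)^{\otimes k}$, for which $U(T)=(v^*)^{\otimes r}$.

In case (iii), we have $\langle v,v^*\rangle\in[0,1]$. By Lemma 3.3, the squared distance from $v^{\otimes r}$ to the segment $[0,(v^*)^{\otimes r}]$ is
$$\|v\|^{2r}-\langle v,v^*\rangle^{2r}\le36\,r\,\xi^2(1-\xi)^{r-1}\le\frac{72}{r+1}\le\frac{\varepsilon^2}{9}.$$
Here we used $\binom{r+1}{2}\xi^2(1-\xi)^{r-1}\le1$. A closed neighborhood of fixed radius about a segment is convex, so (3.4) proves (iii) with $u^*=((v^*)^{\otimes r},0)$. ∎

We now transfer these polytopes to the sphere. Fix $\alpha>0$ and $0<\eta<1$. For $u\in\mathbb R^M$ and $t\in\mathbb R$, let $\Theta(u,t)\in\mathbb S^{M+1}$ be the normalization of $(1,\alpha u,t)$. For a nonempty compact convex set $K\subset\mathbb R^M$, put
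$$X(K):=\Theta(K\times[-\eta,\eta]),\qquad C_\pm(K):=\Theta(K\times\{\pm\eta\}).$$
These sets are compact and geodesically convex. Let $f_K$ be the objective (3.3) that they define.

**Lemma 3.5.** *We have*
$$\min_{X(K)}f_K=2\Big(\arctan\frac{\eta}{\sqrt{1+\alpha^2\|K\|^2}}\Big)^p.$$
*If $K$ lies within distance $\varepsilon$ of a segment $[0,u^*]$ with $\|u^*\|=1$, then $\operatorname{diam}X(K)\le\arctan\alpha+2(\alpha\varepsilon+\eta)$.*

*Proof.* Let $\delta$ be the arctangent in the statement. The point $\Theta(u,\pm\eta)$ has distance $\arctan(\eta/\sqrt{1+\alpha^2\|u\|^2})\ge\delta$ from the equator on which the last coordinate vanishes. This equator separates $C_+$ from $C_-$. So $d(x,C_+)+d(x,C_-)\ge2\delta$ for all $x$, and $f_K\ge2\delta^p$. Equality holds at $\Theta(u,0)$ when $\|u\|=\|K\|$.

Normalization is 1-Lipschitz from the hyperplane with first coordinate $1$ to the sphere. Hence $X(K)$ lies within $\alpha\varepsilon+\eta$ of the arc $\Theta([0,u^*]\times\{0\})$, whose length is $\arctan\alpha$. ∎

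We use the theorem of Valiant and Vazirani [22] in the following form. If a bounded-error randomized polynomial-time algorithm distinguishes 3-CNF formulas with exactly one satisfying assignment from unsatisfiable ones, then NP = RP.

**Theorem 3.6 (Optimality: Polynomial-Time Algorithms).** *Let $p\ge1$, $0<D<\pi/2$ and $1\le\gamma<\sec^pD$. There is $\tau>0$ with the following property. Suppose that a randomized polynomial-time algorithm, given any polyhedral two-set instance of any dimension with $\operatorname{diam}X\le D$, finds with probability at least $2/3$ a point $x\in X$ such that*
$$f(x)\le\gamma\min f+\tau. \tag{3.5}$$
*Then NP = RP.*

*Proof.* Choose a rational $\alpha\in(0,\tan D)$ with $(1+\alpha^2)^{p/2}>\gamma$, and put
$$B_0=2\Big(\arctan\frac{\eta}{\sqrt{1+\alpha^2\varepsilon^2}}\Big)^p,\qquad B_1=2\Big(\arctan\frac{\eta}{\sqrt{1+\alpha^2}}\Big)^p.$$
As $\varepsilon,\eta\to0$, the ratio $B_0/B_1$ tends to $(1+\alpha^2)^{p/2}$. Fix rational $\varepsilon,\eta\in(0,1)$ such that
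$$B_0>\gamma B_1,\qquad\arctan\alpha+2(\alpha\varepsilon+\eta)\le D,$$
and put $\tau=(B_0-\gamma B_1)/2$.

Given $\psi$ with at most one satisfying assignment, compute $K$ by Lemma 3.4. Homogenizing its inequalities gives the polyhedral instance $X(K),C_\pm(K)$. By Lemma 3.5 its diameter is at most $D$.

If $\psi$ is unsatisfiable, then $f_K\ge B_0$ everywhere. Otherwise $\min f_K\le B_1$, and a point satisfying (3.5) has $f_K(x)\le B_0-\tau$. We can evaluate $f_K(x)$ to accuracy $\tau/3$ in polynomial time by convex quadratic programming. This distinguishes the two cases, so NP = RP. ∎

A *projection query* returns the Euclidean projection of a chosen vector onto the cone over $X$, $C_+$ or $C_-$. Each step of the splitting algorithm uses one such query.

**Theorem 3.7 (Optimality: Projection Oracles).** *Let $p,D,\gamma$ be as in Theorem 3.6. There are $\varepsilon,\tau>0$ with the following property. For every $M\ge2$ and every randomized algorithm that accesses its input through at most $n$ projection queries, there is a two-set instance in $\mathbb S^{M+1}$ with $\operatorname{diam}X\le D$ on which the algorithm finds a point of $X$ satisfying (3.5) with probability at most $(n+2)e^{-M\varepsilon^2/2}$.*

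*Proof.* Keep the constants of the preceding proof. Let $K_0$ be the closed ball of radius $\varepsilon$ about $0$ in $\mathbb R^M$. Let $K_1=\operatorname{conv}(K_0\cup\{u^*\})$, where $u^*$ is a uniformly random unit vector. By Lemma 3.5, both instances have diameter at most $D$, and their minima are $B_0$ and $B_1$.

Fix the random choices of the algorithm and run it on the instance given by $K_0$. Append two queries that project its output onto the cones over $C_\pm$. For any one query, let $(\zeta_0,\zeta,\zeta_1)\in\mathbb R\times\mathbb R^M\times\mathbb R$ be the queried vector minus the answer. This residual is orthogonal to the answer and lies in the polar cone. If
$$\langle\zeta,u^*\rangle\le\varepsilon\|\zeta\|=\max_{u\in K_0}\langle\zeta,u\rangle,$$
then it also lies in the polar of the corresponding cone for $K_1$. In that case the same answer is correct for $K_1$.

By the spherical cap estimate [23, Lemma 2.2], the displayed inequality fails with probability at most $e^{-M\varepsilon^2/2}$. If it holds for all the queries, the algorithm has the same output $x$ on $K_1$. If moreover $x\in X(K_1)$, the two appended queries show that $f_{K_1}(x)=f_{K_0}(x)\ge B_0>\gamma B_1+\tau$. The success probability averaged over $u^*$ is therefore at most $(n+2)e^{-M\varepsilon^2/2}$, and some $u^*$ gives the required instance. ∎

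## 4. Applications

For objectives built from distances, only the data need to have small diameter. Let $Y$ be a complete geodesic CAT(1) space, and let $X$ be the closed convex hull of a subset of diameter at most $D<\pi/2$. Closed balls of radius $D$ are convex, so $\operatorname{diam}X\le D$.

By a theorem of Lytchak and Petrunin [24], every closed convex subset of $Y$ lying within $\pi/2$ of one of its points is a 1-Lipschitz retract of $Y$. A retraction onto $X$ does not increase losses of type (ii), or losses of type (i) with $C\subset X$. Objectives built from these losses thus have the same infimum on $X^m$ and on $Y^m$. In the next two corollaries, the algorithm runs in this hull $X$, with $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$.

### 4.1. Center of Gravity and Convex Feasibility

The following statement replaces [5, Corollary 4.2] in positive curvature.

**Corollary 4.1 (Center of Gravity).** *Let $C_1,\dots,C_N\subset Y$ be nonempty closed convex sets whose union has diameter at most $D<\pi/2$. Let $f=\sum_iw_i\,d(\cdot,C_i)^2$ with $w_i>0$. From any starting point in the closed convex hull of the union, the splitting iterates satisfy*
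$$\limsup_nf(x^n)\le\sec^2D\,\inf_Yf.$$
*In particular, if the sets have a common point, then $d(x^n,C_i)\to0$ for every $i$.*

*Proof.* Apply Theorem 3.1 with $m=1$ and $p=2$. ∎

With $p=1$, the minimum of (3.3) is the distance between the two sets. Theorems 3.1 and 3.6 therefore also identify $\sec D$ as the best polynomial-time factor for the distance between two spherical polytopes whose union has diameter at most $D$, up to an arbitrarily small additive error and unless NP = RP.

### 4.2. Total Variation Denoising

**Corollary 4.2 (Total Variation).** *Let $y_1,\dots,y_m\in Y$ have pairwise distances at most $D<\pi/2$. For $p\ge1$ and a graph on $\{1,\dots,m\}$ with edge weights $w_{uv}>0$, put*
$$f(x)=\sum_vd(x_v,y_v)^p+\sum_{uv}w_{uv}\,d(x_u,x_v).$$
*The splitting iterates started at the data satisfy $\limsup_nf(x^n)\le\sec^pD\,\inf_{Y^m}f$.*

*Proof.* The terms are weighted powers of elementary losses, with exponents $p$ and $1$. Apply Theorem 3.1. ∎

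This factor is independent of the graph, the weights and the dimension. We do not claim that it is sharp for this particular objective.

### 4.3. Spaces with a Known Center

If a center of $X$ is supplied, a convex reformulation replaces the diameter by the radius. The matching lower bound then needs only P ≠ NP.

**Proposition 4.3 (Known Center).** *Let $0<R<\pi/2$ and $p\ge1$.*

(i) *Let $X$ be a complete CAT(1) space contained in the closed ball of radius $R$ about $o\in X$. Its diameter may exceed $\pi/2$. Let $f$ be as in Theorem 3.1, with losses of types (i) and (ii). Put*
$$\mathcal H=\{(a,x)\in\widehat X:\ a\cos d(o,x)\ge1,\ a\le\sec R\},$$
*and define $\Pi:\mathcal H\to X$ by $\Pi(a,x)=x$. Define $\widehat f$ on $\mathcal H^m$ by replacing $d$ with $\widehat d$ and each set $C$ with $\Pi^{-1}(C)$. Then $\mathcal H$ is a complete CAT(0) space, $\widehat f$ is convex, and $\widehat f(z)\le\inf\widehat f+\tau$ implies $f(\Pi z)\le\sec^pR\,\inf f+\tau$.*

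(ii) *For $1\le\gamma<\sec^pR$, there is $\tau>0$ such that achieving (3.5) is NP-hard for polyhedral two-set instances of arbitrary dimension contained in the ball of radius $R$ about a given point of $X$.*

*Proof.* (i) The set $\mathcal H$ is the intersection of a closed horoball and a closed ball in $\widehat X$, so it is closed and convex. Each $\Pi^{-1}(C)$ is the intersection of $\mathcal H$ with a convex cone. Hence $\widehat f$ is convex.

A geodesic of $\mathcal H$ stays at distance at least $1$ from the apex, so its length is at least the angle it sweeps. Thus $\Pi$ is 1-Lipschitz and $f\circ\Pi\le\widehat f$. The map $x\mapsto(\sec R,x)$ is a $\sec R$-Lipschitz right inverse of $\Pi$. Therefore $\inf\widehat f\le\sec^pR\,\inf f$, which proves (i).

(ii) Choose the constants as in the proof of Theorem 3.6, with $R$ in place of $D$. For every formula $\psi$, we have $0\in K$ and $\|K\|\le1+\varepsilon$. So $X(K)$ lies within $\arctan\alpha+\alpha\varepsilon+\eta\le R$ of its point $\Theta(0,0)$. Its diameter is below $\pi/2$, because $K$ has nonnegative coordinates and $\eta<1$. By Lemmas 3.4 and 3.5, a point satisfying (3.5) decides whether $\psi$ is satisfiable, whatever the number of its solutions. ∎

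The instances in (ii) are all admissible. Letting $R\uparrow\pi/2$ shows that admissibility alone permits no constant approximation factor in polynomial time unless P = NP.

## 5. An Explicit Example

The lower bounds of Section 3 use high dimension. For the splitting algorithm itself, the factor $\sec^pD$ is already sharp on $\mathbb S^2$.

Take $M=1$, $K=[-\beta,1]$ and $K^-=[-\beta,0]$, where $0<\beta<1$. Then $X(K)$ is a spherical quadrilateral, and $C_\pm(K)$ are two opposite sides. The point nearest to $\Theta(u,t)\in X(K)$ on the great circle through $C_\pm(K)$ is
$$\Theta\Big(u\,\frac{1+\eta^2}{1\pm t\eta},\ \pm\eta\Big).$$
The nearest point of $C_\pm(K)$ is obtained by truncating the first argument to $[-\beta,1]$. Neither operation changes the sign of $u$. So both projections map the convex set $X(K^-)$ into itself, and $f_K=f_{K^-}$ on that set.

Every proximal step moves toward one of these projections. If $x^0\in X(K^-)$, all iterates therefore remain in $X(K^-)$, whatever the step sizes. By Lemma 3.5,
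$$\frac{f_K(x^n)}{\min f_K}\ \ge\ \left(\frac{\arctan\big(\eta/\sqrt{1+\alpha^2\beta^2}\big)}{\arctan\big(\eta/\sqrt{1+\alpha^2}\big)}\right)^{p}>1\qquad\text{for all }n,$$
and $\operatorname{diam}X(K)\le\arctan\alpha+2(\alpha\beta+\eta)$.

Given $D\in(0,\pi/2)$, take $\alpha<\tan D$ and let $\beta,\eta\to0$. The diameter is eventually at most $D$, and the lower bound tends to $(1+\alpha^2)^{p/2}$. This in turn tends to $\sec^pD$ as $\alpha\uparrow\tan D$. Hence the constant in Theorem 3.1 cannot be lowered.

For $p=2$, the example shows that the conclusion of [5, Corollary 4.2] fails in compact admissible spaces of arbitrarily small diameter, for a set of starting points with nonempty interior. It does not affect the case $\kappa\le0$ of that corollary, or the Karcher mean of points.
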